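# Convergence and non-convergence of the iterates of a full-Newton step infeasible interior-point algorithm based on a hyperbolic kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guerdouh, Chikouche and Kheirfam proposed a polynomial full-Newton step infeasible interior-point algorithm for linear optimization. Its feasibility step is induced by a hyperbolic kernel function, and it performs centering steps only when the proximity exceeds $\tau=1/16$. We ask whether its iterates converge when the stopping test is removed. We consider well-defined runs with $n\ge2$ variables and barrier update $\theta\le 1/(4\sqrt n)$, which include all runs covered by the complexity analysis. The iterates converge if and only if the number of centering steps per iteration is eventually constant or $e^T(x+s)$ is constant on the optimal set. They converge when $\theta\sqrt n\le0.065$ or $\theta\sqrt n\ge0.135$. When $0.075\le\theta\sqrt n\le0.11$, they fail to converge on every problem for which $e^T(x+s)$ is not constant on the optimal set. With the standard initialization and $\theta=1/(5\sqrt2\,n)$, they converge on all solvable problems if and only if $n\ge5$. The set of cluster points is always totally disconnected. For every large $n$ and suitable admissible $\theta$, it is a Cantor set for a problem with one equality constraint.

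**Keywords** Linear optimization · Infeasible interior-point methods · Kernel function · Full-Newton step · Convergence of iterates

**MSC Classification** 90C05 · 90C51 · 37E10

## 1 Introduction

Linear optimization (LO) problems often have more than one optimal solution. An algorithm may then approach the optimal set without approaching any one of its points. We study this issue for the pair

$$(P)\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Infeasible interior-point methods (IIPMs) go back to Lustig [11]. Roos [14] designed one that uses only full Newton steps. Liu et al. [10] and Kheirfam and Haghighi [8] derived its feasibility step from a kernel function (KF), and Guerdouh et al. [6] used a KF with a hyperbolic barrier term. These works bound the number of iterations needed to make the gap and the residuals small.

Convergence of the iterates is a separate question. For feasible methods, Tapia et al. [15] gave sufficient conditions, and Gonzaga and Tapia [5] treated the predictor-corrector algorithm. For IIPMs, the limits of the underlying paths were studied by Mizuno et al. [13] and Asadi et al. [1], and Bonnans and Potra [2] gave sufficient conditions for convergence of the iterates. Irregular behavior is known for affine scaling with long steps [3, 4]. To our knowledge, for a full-Newton step IIPM in its polynomial range, neither a necessary and sufficient condition nor an example of non-convergence has been published.

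The algorithm of [6] invites the question. To first order, its feasibility step leaves uncorrected a fraction

$$\rho=1-\tfrac12\psi''(1)=\tfrac14(3-\coth 1)\approx0.42$$

of the centering error, where $\psi$ is the KF. For the logarithmic KF this fraction is zero. With the hyperbolic KF, the error caused by the barrier updates builds up over several iterations, until a centering step removes it. We show that this alternation moves the iterates along the optimal set by amounts that need not tend to zero.

Our main result is a necessary and sufficient condition for convergence of well-defined runs with $\theta\le1/(4\sqrt n)$ (Theorem 3.7). It shows that convergence is lost and then regained as $\theta$ increases (Theorem 3.11). For $\theta=1/(5\sqrt2\,n)$ it settles the question for every problem with $n\ge2$ (Corollary 3.12). We also prove that the cluster set is totally disconnected (Theorem 3.13) and, for large $n$, can be a Cantor set (Theorem 4.1). None of this affects the complexity bound of [6].

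Throughout, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm. Products, quotients and scalar functions of vectors act componentwise. Decimal bounds are rounded in the safe direction.

Section 2 recalls the algorithm, and Sect. 3 analyzes its iterates. Section 4 constructs the Cantor set. Section 5 contains concluding remarks.

## 2 Preliminaries

Let $A\in\mathbb R^{m\times n}$ have rank $m$, let $n\ge2$, and let $(P)$ and $(D)$ be feasible. The algorithm starts from $x^0=s^0=\xi e$, $y^0=0$, with $\xi>0$ and residuals $r_b^0=b-Ax^0$, $r_c^0=c-s^0$. Its iterates satisfy

$$b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0 \tag{1}$$

for the current $\nu\in(0,1]$. We put

$$\mu=\nu\xi^2,\qquad w=\frac{xs}{\mu},\qquad v=\sqrt w,\qquad \delta=\tfrac12\|v-v^{-1}\|.$$

The KF of [6] has derivative $\psi'(t)=\dfrac t2-\dfrac{\sinh1}{2\sinh t}$. The feasibility step solves

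$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v), \tag{2}$$

and a centering step solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu e-xs. \tag{3}$$

> **Algorithm 1** (the algorithm of [6], without stopping test)
>
> Set $(x,y,s)=(\xi e,0,\xi e)$, $\nu=1$ and $\tau=1/16$. For $k=0,1,2,\dots$:
> 1. take the full step (2);
> 2. multiply $\nu$ and $\mu$ by $1-\theta$;
> 3. while $\delta>\tau$, take the full step (3).

Iteration $k$ starts at $(x^k,y^k,s^k)$ with $\nu_k=(1-\theta)^k$. Let $\delta^f_k$ be the proximity after its step 2, and let $m_k$ be its number of centering steps. Since $A$ has full row rank, it suffices to study $(x^k,s^k)$. A run is *well defined* if $x$ and $s$ stay positive and every $m_k$ is finite.

Let $(x(\nu),s(\nu))$ be the positive solution of (1) with $w=e$, and put

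$$\bar\kappa=\sup_{0<\nu\le1}\frac{\|(x(\nu),s(\nu))\|}{\xi\sqrt{2n}}.$$

**Theorem 2.1** (Sect. 3 in [6]) *Suppose that $\|x^*+s^*\|_\infty\le\xi$ for some optimal pair. Then $1\le\bar\kappa\le\sqrt{2n}$, and the run is well defined for $\theta\le0.2168/(\bar\kappa\sqrt n)$.*

The analysis in [6] is written for the largest such $\theta$, and its estimates are monotone in $\theta$. We call these values *admissible*. They always include $\theta=1/(5\sqrt2\,n)$, which corresponds to the factor $25\sqrt2\,n$ in the iteration bound of [6].

In Sect. 3 we assume only that **the run is well defined and $0<\theta\le1/(4\sqrt n)$**. In particular, $1-\theta\ge0.823$.

**Definition 2.2** The problem is *neutral* if $e^T(x+s)$ takes the same value at all optimal pairs $(x,s)$.

For example, a problem with a unique optimal pair is neutral.

Let $(B,N)$ be the optimal partition. For $t>0$, let $(x[t],s[t])$ be the unique minimizer over the optimal pairs of

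$$e^T(x+s)-t\xi\Big(\sum_{i\in B}\log x_i+\sum_{i\in N}\log s_i\Big).$$

These are shifted analytic centers of the optimal set (see [2, 13]). Finally, define $\gamma>1$ and $\delta_\infty$ by

$$(1-2\theta)\,\gamma\sinh\gamma=\sinh1,\qquad \delta_\infty=\frac{\sqrt n}{2}\Big(\gamma-\frac1\gamma\Big). \tag{4}$$

## 3 Analysis of the iterates

We first show that the algorithm asymptotically switches between two contractions. We then derive the convergence criterion and study how the switching depends on $\theta$.

### 3.1 Technical lemmas

For $t>0$, put $\varphi(t)=\sqrt t\,\psi'(\sqrt t)$ and $G(t)=\theta t-\varphi(t)$.

**Lemma 3.1** *The function $\varphi$ is concave, $\varphi(1)=0$, and $0.5<\varphi'<0.6$. On $(0,1.2]$ one has $\varphi'\ge0.57$. Consequently,*

$$-0.6<G'<0,\qquad G(1)=\theta,\qquad G(\gamma^2)=0,\qquad |\psi'(t)|\le0.6\,|t-t^{-1}|.$$

*Proof* Euler's product gives $\sqrt t/\sinh\sqrt t=\prod_{k\ge1}(1+t/(k\pi)^2)^{-1}$. Hence

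$$\varphi'(t)=\frac12+\frac{\sinh1}{2}\,\frac{\sqrt t}{\sinh\sqrt t}\sum_{k\ge1}\frac1{t+k^2\pi^2}.$$

This function is decreasing, exceeds $1/2$, and is at most $1/2+\sinh(1)/12<0.6$. Also $\varphi'(1.2)=0.5749\ldots$. The equation $G(\gamma^2)=0$ is the first equation in (4). The other claims follow from the mean value theorem. □

**Lemma 3.2**

1. *If $d^Td'=0$, then $\|dd'\|\le\|d+d'\|^2/\sqrt8$.*
2. *If $\delta\le\tau$, then $0.882\le w_i\le1.134$ and $1/1.065\le v_i\le1.065$ for all $i$, and $\|\psi'(v)\|\le0.075$.*
3. *If moreover $w=pq$ with $p,q>0$ and $(p-e)^T(q-e)=0$, then $\|p+q-2e\|<2/15$. If $w=e$, then $p=q=e$.*

*Proof* Item 1 is the standard estimate of [12]. Let $\bar v=\tau+\sqrt{1+\tau^2}=1.06445\ldots$. The inequality $|v_i-v_i^{-1}|\le2\tau$ gives $1/\bar v\le v_i\le\bar v$. Together with Lemma 3.1, this proves item 2.

For item 3, put $\ell=\|v-e\|$. Then $\ell\le2\tau\bar v/(1+\bar v)=\bar v-1$. Orthogonality gives $e^T(p+q)=n+e^Tw$, that is, $\|\sqrt p-\sqrt q\|=\ell$. Hence $(\sqrt{p_i}+\sqrt{q_i})^2\le\ell^2+4v_i\le(2+\ell)^2$, and

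$$\|p+q-2e\|=\|p-q\|\le\ell(2+\ell)\le\bar v^2-1<2/15.$$

If $w=e$, then $\ell=0$, so $p=q=e$. □

### 3.2 The limiting feasibility and centering steps

We separate the large variables from the small ones, as is customary in asymptotic analysis [2, 5]. Let $L=\ker A$, and let $(x^*,s^*)$ be a strictly complementary optimal pair. Equations (1) say that

$$x-(1-\nu)x^*-\nu\xi e\in L,\qquad s-(1-\nu)s^*-\nu\xi e\in L^\perp. \tag{5}$$

Put

$$\tilde p=\frac{(x_B,s_N)}{\xi},\qquad \tilde q=\frac{(s_B,x_N)}{\nu\xi},\qquad p^*=\frac{(x_B^*,s_N^*)}{\xi},$$

and let $M=\{h:(h_B,0)\in L,\ (0,h_N)\in L^\perp\}$. Then $M^\perp$ is the product of the coordinate projections of $L^\perp$ on $B$ and of $L$ on $N$.

The first inclusion in (5) requires $\tilde q_N-e_N$ to lie in the projection of $L$. It then determines $\tilde p_B-p_B^*$, modulo $\{h_B:(h_B,0)\in L\}$, as $\nu$ times an affine function of $\tilde q_N$. The second inclusion is symmetric. Thus (5) is equivalent to

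$$\tilde q\in e+M^\perp,\qquad \tilde p\in p^*+\nu\Lambda_0(\tilde q)+M,$$

where $\Lambda_0$ is an affine map independent of $\nu$.

The optimal set corresponds to $(p^*+M)\cap\mathbb R^n_+$. A positive point $\tilde p$ of this set represents $(x[t],s[t])$ if and only if

$$t\,\tilde p^{-1}\in e+M^\perp. \tag{6}$$

Let $\hat p$ be this point for $t=1$. Let $P$ be the orthogonal projector onto $\hat p^{-1}M$, and let $Q=I-P$. Neutrality means $e\perp M$. By (6),

$$\text{the problem is neutral}\iff Pe=0. \tag{7}$$

Set $p=\tilde p/\hat p$ and $q=\hat p\tilde q$, so that $w=pq$. For each $\nu$, the solutions of (5) are parametrized bijectively by $z\in\mathbb R^n$ through

$$p=e+Pz+\nu\Lambda(z),\qquad q=e+Qz, \tag{8}$$

where $\Lambda$ is a fixed affine map into the range of $Q$.

Divide the last equations of (2) and (3) by $\mu$. In the case of (2), scale the new point with the updated $\nu$. We obtain, respectively,

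$$q\Delta p+(1-\theta)p\Delta q=G(w),\qquad q\Delta p+p\Delta q=e-w. \tag{9}$$

Equations (8) and (9) remain meaningful at $\nu=0$. To solve them there, define

$$K(z)=(Pz)(Qz),\qquad w(z)=e+z+K(z),\qquad J(z)=I+DK(z),\qquad S=P+(1-\theta)Q.$$

The two steps become the maps

$$F(z)=z+S^{-1}J(z)^{-1}G(w(z)),\qquad C(z)=J(z)^{-1}K(z).$$

We write $CF=C\circ F$, and $\delta(z)$ for the proximity of $w(z)$. Since $e^TK\equiv0$, we have $e^TJ=e^T$, and so

$$e^TC(z)=0,\qquad e^Tw(C(z))=n. \tag{10}$$

For the step from $z$ to $F(z)$, put $d=q\Delta p/v$ and $d'=(1-\theta)p\Delta q/v$. These vectors are orthogonal, and their sum is $g:=G(w)/v=\theta v-\psi'(v)$. Expanding $w(F(z))=(v+d)\big(v+d'/(1-\theta)\big)$ in two ways gives

$$w(F(z))=w+G(w)+\frac{(\theta v+d)d'}{1-\theta}=\frac{w-\varphi(w)-d^2-d\,\psi'(v)}{1-\theta}. \tag{11}$$

Let $\mathcal B=\{z:\|z\|\le2/15\}$.

**Lemma 3.3** *One has*

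$$\|F(0)\|\le\frac{\theta\sqrt n}{1-\theta},\qquad \|C(z)\|\le\frac{\|z\|^2}{2(\sqrt2-\|z\|)}\quad\text{for }\|z\|<1. \tag{12}$$

*On $\mathcal B$, the maps $F$ and $CF$ are $0.97$-Lipschitz, $\|F(z)\|<0.44$, and $\delta(CF(z))<0.055$. If $\theta\sqrt n\le0.135$, their Lipschitz constants are at most $0.75$ and $0.18$, respectively.*

*Proof* By Lemma 3.2, $\|K(z)\|\le\|z\|^2/\sqrt8$. Taking $\|h\|=\|z\|$ in the identity $2DK(z)h=K(z+h)-K(z-h)$ gives $\|DK(z)\|\le\|z\|/\sqrt2$. Together with $F(0)=\theta S^{-1}e$, this proves (12).

Put $\zeta=J^{-1}G(w)$ and $G'=\operatorname{diag}(G'(w_i))$. Differentiation yields

$$DF=I+S^{-1}\big(J^{-1}G'J-J^{-1}DK(\zeta)\big),\qquad DC(z)=J(z)^{-1}DK\big(z-C(z)\big). \tag{13}$$

On $\mathcal B$ we have $\|w-e\|\le0.14$, $\|J\|\le1.095$ and $\|J^{-1}\|\le1.105$. Lemma 3.1 gives

$$\|G(w)\|\le\theta\sqrt n+0.084,\qquad \|G'+(0.585-\theta)I\|\le0.015.$$

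Since $\|I-(0.585-\theta)S^{-1}\|\le0.415+\theta$, it follows that

$$\|DF\|\le0.415+\theta+\frac{0.091+0.864\,\theta\sqrt n}{1-\theta}.$$

This is at most $0.97$, and at most $0.75$ if $\theta\sqrt n\le0.135$. By (12), $\|F(z)\|$ is then smaller than $0.44$ and $0.25$, respectively.

By (13), $\|DC(z)\|\le(\|z\|+\|C(z)\|)/(\sqrt2-\|z\|)$. This is at most $0.56$ on the ball of radius $0.44$, and at most $0.24$ on the ball of radius $0.25$. The Lipschitz bounds for $CF$ follow.

Finally, $\|CF(z)\|\le0.1$ on $\mathcal B$. Hence $\|w(CF(z))-e\|\le0.104$ and $2\delta(CF(z))\le0.104/\sqrt{0.896}<0.11$. □

Let $z^k$ represent $(x^k,s^k)$ in (8).

**Lemma 3.4** *For all large $k$, one has $z^k\in\mathcal B$, $m_k\in\{0,1\}$, and*

$$z^{k+1}=C^{m_k}F(z^k)+O(\nu_k),\qquad \delta_k^f=\delta(F(z^k))+O(\nu_k). \tag{14}$$

*Moreover, $(x_B^k,s_N^k)=\xi\hat p(e+Pz^k)+O(\nu_k)$ and $(s_B^k,x_N^k)=O(\nu_k)$. Thus the iterates converge if and only if $Pz^k$ converges.*

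*Proof* Let $a=(1-\nu)x^*+\nu\xi e$ and $a'=(1-\nu)s^*+\nu\xi e$. At the start of an iteration, (5) and $\delta\le\tau$ give

$$x^Ta'+s^Ta=x^Ts+a^Ta'=O(\nu).$$

We have $a,a'\ge\nu\xi e$, and $a_B$ and $a'_N$ are bounded away from zero. So $x$ and $s$ are bounded, and $x_N,s_B=O(\nu)$. Hence $z^k$ is bounded, and the formulas for $(x^k,s^k)$ follow from (8).

At a cluster point $z$ of $z^k$, the vectors $e+Pz$ and $e+Qz$ are nonnegative, and their product has proximity at most $\tau$. They are therefore positive, and Lemma 3.2 gives $\|z\|<2/15$. So $z^k\in\mathcal B$ for large $k$.

By (8) and (9), each step solves a linear system whose coefficients are smooth in $(z,\nu)$. At $\nu=0$ its matrix is $J(z)S$ or $J(z)$, and these are invertible. Consequently, the steps differ from $F$ on $\mathcal B$, and from $C$ on the ball of radius $0.44$, by $O(\nu)$ uniformly. By Lemma 3.3, one centering step brings $\delta$ below $\tau$ when $k$ is large. This proves (14). □

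A *limit orbit* is a sequence $(z_j,\bar m_j)_{j\in\mathbb Z}$ that is the termwise limit of $(z^{k+j},m_{k+j})$ along some sequence $k\to\infty$. By a diagonal argument, every finite pattern that occurs infinitely often in $(m_k)$ occurs in a limit orbit. Every limit orbit lies in $\mathcal B$ and satisfies

$$z_{j+1}=C^{\bar m_j}F(z_j),\qquad \delta(z_j)\le\tau,\qquad \bar m_j=1\ \Rightarrow\ \delta(F(z_j))\ge\tau.$$

If $\bar m_i=0$ for all $i<j$, then $\|F(z_j)-z_j\|\le0.97^l\operatorname{diam}\mathcal B$ for every $l\ge1$. Since $\gamma^2$ is the only zero of $G$,

$$\bar m_i=0\ \text{ for all } i<j\quad\Longrightarrow\quad F(z_j)=z_j,\quad w(z_j)=\gamma^2e,\quad \delta(z_j)=\delta_\infty. \tag{15}$$

### 3.3 A convergence criterion

**Lemma 3.5** *If $(m_k)$ is eventually periodic with period $T$, then $z^k$ converges along each residue class modulo $T$. If the problem is neutral, then $Pz^k\to0$.*

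*Proof* In the first case, (14) gives

$$\|z^{k+1+T}-z^{k+1}\|\le0.97\|z^{k+T}-z^k\|+O(\nu_k).$$

These differences therefore decay geometrically.

In the second case, $Pe=0$ by (7), so $F$ and $CF$ map $\mathcal B\cap\mathbb Re$ into $\mathbb Re$. Comparing $z^k$ with its orthogonal projection on this line gives

$$\operatorname{dist}(z^{k+1},\mathbb Re)\le0.97\operatorname{dist}(z^k,\mathbb Re)+O(\nu_k).$$

Hence $\|Pz^k\|\le\operatorname{dist}(z^k,\mathbb Re)\to0$. □

For the converse, we must exclude the possibility that persistent switching affects only the small variables.

**Lemma 3.6** *If the iterates converge and $(m_k)$ is not eventually constant, then the problem is neutral.*

*Proof* Choose a limit orbit with $\bar m_{-1}=1$ and $\bar m_0=0$. The vector $\bar p=e+Pz_j$ does not depend on $j$. Let $\bar P$ be the orthogonal projector onto $\bar p^{-1}\operatorname{Im}P$, whose kernel is $\bar p\operatorname{Im}Q$. Put

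$$w_j=w(z_j),\qquad \eta=\|\bar Pe\|,\qquad r^*=\sup\{\|w_{j+1}-e\|:\bar m_j=1\}.$$

Let $(\Delta p,\Delta q)$ be the feasibility step at $z_j$, and let $a_j=\Delta p/\bar p\in\operatorname{Im}\bar P$. By (9),

$$w_ja_j+(1-\theta)\bar p\Delta q=G(w_j).$$

Taking the inner product with $a_j$ gives $\|a_j\|\le\|\bar PG(w_j)\|/0.882$.

If $\bar m_j=0$, then $a_j=0$. Hence

$$\bar PG(w_j)=0,\qquad w_{j+1}=f(w_j),\qquad\text{where } f(t)=t+\frac{G(t)}{1-\theta}. \tag{16}$$

Here $0<f'<1$ and $f(\gamma^2)=\gamma^2$. Thus the iterates $f^l(1)$ lie in $[1,\gamma^2]$, and $0\le G(f^l(1))\le\theta$.

If $\bar m_j=1$, the centering step changes $p$ by $-\bar pa_j$. The vector $w_{j+1}-e$ is the product of the changes that this step makes in $p$ and in $q$, so

$$w_{j+1}-e=-a_j\,(w_{j+1}-w_j-\bar p\Delta q).$$

By Lemma 3.2, $\|w_{j+1}-w_j\|_\infty\le0.252$ and $\|g\|\le1.065/4+0.075$. The latter gives $\|\bar p\Delta q\|=\|vd'\|/(1-\theta)\le0.442$. Therefore

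$$\|w_{j+1}-e\|\le0.8\,\|\bar PG(w_j)\|. \tag{17}$$

We claim that $\|\bar PG(w_j)\|\le\theta\eta+0.6r^*$ for every $j$. If no centering step precedes $j$, then $G(w_j)=0$ by (15). Otherwise (16) gives $w_j=f^l(e+r)$ with $l\ge0$ and $\|r\|\le r^*$. Then $\|G(w_j)-G(f^l(1))e\|\le0.6r^*$, and the claim follows.

By (17), $r^*\le0.8(\theta\eta+0.6r^*)$, so $r^*\le1.54\,\theta\eta$. On the other hand, $\bar PG(w_0)=0$ and $\|G(w_0)-\theta e\|\le0.6r^*$. Hence

$$\theta\eta\le0.6r^*\le0.93\,\theta\eta,$$

and so $\eta=r^*=0$. Then $w_0=e$, and Lemma 3.2 gives $\bar p=e$. Thus $Pe=\bar Pe=0$, and (7) applies. □

Lemmas 3.4–3.6 prove the following criterion.

**Theorem 3.7** *For a well-defined run with $\theta\le1/(4\sqrt n)$, the iterates converge if and only if the problem is neutral or $(m_k)$ is eventually constant.*

### 3.4 Dependence on the barrier update

The next three lemmas determine whether $(m_k)$ is eventually constant. Their hypotheses do not involve the data $A,b,c$.

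**Lemma 3.8** *If $\delta_\infty\le0.06$, then $m_k=0$ for all large $k$.*

*Proof* By (4), $\gamma\le1.044$ and $Y:=\sqrt n(\gamma^2-1)=2\gamma\delta_\infty\le0.1253$. From $\theta\gamma^2=\varphi(\gamma^2)\le0.6(\gamma^2-1)$ we get $\theta\sqrt n\le0.072$ and $\theta\le0.051$.

It suffices to show that $\delta(F(z_j))<\tau$ at every point of every limit orbit. By (15), we may assume that a centering step precedes this point. After shifting indices, the point is $z_{l-1}$, where $l\ge1$, $\bar m_{-1}=1$, and $\bar m_i=0$ for $0\le i<l-1$. Put $u_i=w(F^i(z_0))-\gamma^2e$ for $0\le i\le l$.

Lemma 3.3 gives $\|F(z_{-1})\|\le0.176$. By (12), the vector $r=w(z_0)-e$ has norm at most $0.013$. Since $e^Tr=0$,

$$\|u_0\|=\sqrt{Y^2+\|r\|^2}\le0.126.$$

Suppose that $i<l$ and $\|u_i\|\le0.126$. At $z_i$ we have $\|g\|\le0.639\|u_i\|$, so

$$\frac{\|(\theta v+d)d'\|}{1-\theta}\le\frac{1.065\,\theta\|g\|+\|g\|^2/\sqrt8}{1-\theta}\le0.056\|u_i\|.$$

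Put $\beta=0.415+\theta$ and $\lambda=\beta+0.071\le0.537$. By (11) and Lemma 3.1, $\|u_{i+1}-\beta u_i\|\le0.071\|u_i\|$. Induction gives $\|u_i\|\le\lambda^i\|u_0\|$ and $\|u_l-\beta^lu_0\|\le(\lambda^l-\beta^l)\|u_0\|$. Thus

$$w(F^l(z_0))=\big(\gamma^2-\beta^l(\gamma^2-1)\big)e+h,\qquad \|h\|\le0.013\beta^l+0.126(\lambda^l-\beta^l).$$

In particular $\|h\|<0.02$, because $\lambda^l-\beta^l\le0.071\,l\lambda^{l-1}<0.077$.

The function $\chi(t)=\sqrt t-1/\sqrt t$ satisfies $\chi'\ge0.9$ on $[1,\gamma^2]$ and $0<\chi'\le1.03$ on $[0.98,\infty)$. Using $2\delta=\|\chi(w)\|$, $Y\ge2\delta_\infty$ and $\beta\ge0.85\lambda$, we obtain

$$2\delta(F^l(z_0))\le2\delta_\infty(1-0.9\beta^l)+1.03\|h\|\le0.12+\lambda^l\big(0.13-0.224\cdot0.85^l\big).$$

The last term is negative for $l\le3$. It is at most $0.031\lambda^4$ for $l=4,5$, and at most $0.13\lambda^6$ for $l\ge6$. Both bounds are below $0.004$, so $2\delta(F^l(z_0))<0.124<2\tau$. □

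**Lemma 3.9** *If $\delta_\infty>\tau$, then $m_k=1$ infinitely often. If $\theta\sqrt n\le0.11$, then $m_k=0$ infinitely often.*

*Proof* The first claim follows from (15). For the second, suppose that $m_k=1$ eventually. Then $z^k$ converges to a fixed point $z\in\mathcal B$ of $CF$, and $\delta(F(z))\ge\tau$.

Here $1-\theta\ge0.922$. By Lemma 3.3, on the ball of radius $0.007$ we have $\|F\|\le0.126$ and $\|CF\|\le0.007$. So the unique fixed point $z$ lies in this ball. At $z$ we have $\|w-e\|\le0.0071$, $\|\psi'(v)\|\le0.005$ and, by (10), $\|v\|=\sqrt n$. Hence $\|d\|\le\|g\|\le0.115$. The second expression in (11) gives

$$(1-\theta)\,w(F(z))=e-d^2+h,\qquad \|h\|\le0.43\cdot0.0071+0.115\cdot0.005<0.004.$$

The components of this vector are at least $0.98$. Moreover,

$$\|\theta e-d^2+h\|\le\sqrt{n\theta^2+\|d\|^4}+0.004\le0.115.$$

Therefore $2\delta(F(z))\le0.115/\sqrt{0.98(1-\theta)}<0.122<2\tau$, a contradiction. □

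**Lemma 3.10** *If $\theta\sqrt n\ge0.135$, then $m_k=1$ for all large $k$.*

*Proof* From $\theta\gamma^2\le0.6(\gamma^2-1)$ we get, for every $\theta$ under consideration,

$$2\delta_\infty>\theta\sqrt n/0.6. \tag{18}$$

So $m_k=1$ infinitely often, by Lemma 3.9. If the lemma fails, some limit orbit has $\bar m_{-1}=1$ and $\bar m_0=0$.

At $z_0$ we have $e^Tw=n$ by (10). Concavity gives $\sum_i\varphi(w_i)\le0$. Since $g^Td'=\|d'\|^2$,

$$\theta v^Td'=\|d'\|^2+\psi'(v)^Td'\ge-\tfrac14\|\psi'(v)\|^2.$$

Summing the components in (11) now gives $e^Tw(z_1)\ge n(1+\theta)-0.002$. The mean of $w(z_1)$ is thus at least $1+0.133/\sqrt n$. Jensen's inequality, applied to $4\delta^2=\sum_i(w_i+w_i^{-1}-2)$, yields

$$2\delta(z_1)\ge\frac{0.133}{\sqrt{1+0.133/\sqrt2}}>0.127.$$

This contradicts $\delta(z_1)\le\tau$. □

**Theorem 3.11** *Consider a well-defined run with $\theta\le1/(4\sqrt n)$.*

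1. *If $\delta_\infty\le0.06$, in particular if $\theta\sqrt n\le0.065$, then the iterates converge to $(x[\gamma^2],s[\gamma^2])$.*
2. *If $\delta_\infty>1/16$ and $\theta\sqrt n\le0.11$, in particular if $0.075\le\theta\sqrt n\le0.11$, then the iterates converge if and only if the problem is neutral.*
3. *If $\theta\sqrt n\ge0.135$, then the iterates converge.*

*Proof* Combine Theorem 3.7 with Lemmas 3.8–3.10. In item 1, the limit is identified by (15) and (6).

If $\theta\sqrt n\le0.065$, then $\varphi'>1/2$ gives $\gamma^2<1/(1-2\theta)$, so $\gamma<1.05$. Then $\varphi'\ge0.57$ on $[1,\gamma^2]$, and $2\delta_\infty\le\gamma\theta\sqrt n/0.57<0.12$. If $\theta\sqrt n\ge0.075$, then $\delta_\infty>1/16$ by (18). □

By (6), the limit in item 1 equals $(x[1],s[1])$ only for neutral problems. For all other problems, the KF influences through (4) which optimal solution is computed.

**Corollary 3.12** *Let $\xi$ be as in Theorem 2.1, and let $\theta=1/(5\sqrt2\,n)$. If $n\ge5$, the iterates converge for every problem. If $n\in\{2,3,4\}$, they converge exactly for the neutral problems.*

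*Proof* Here $\theta\sqrt n=1/(5\sqrt{2n})$. This is below $0.065$ for $n\ge5$ and lies in $[0.075,0.11]$ for $n=2,3$. For $n=4$,

$$(1-2\theta)\cdot1.032\sinh1.032<1.1751<\sinh1.$$

Hence $\gamma>1.032$ and $\delta_\infty>0.063>1/16$. Theorem 3.11 applies in each case. □

Problem (19) below is non-neutral for every $n\ge2$, so the restriction $n\ge5$ is necessary. We close this section with the shape of the cluster set.

**Theorem 3.13** *For a well-defined run with $\theta\le1/(4\sqrt n)$, the cluster points of $(x^k,s^k)$ form a compact, totally disconnected set of optimal pairs. If $\tau$ is not a cluster point of $(\delta_k^f)$, then $(m_k)$ is eventually periodic and this set is finite.*

*Proof* By Lemma 3.4, the set consists of optimal pairs and is an affine image of the cluster set $Z$ of $(z^k)$. If $\theta\sqrt n\ge0.135$, it is a point.

Otherwise, we use $Z\subset F(Z)\cup CF(Z)$. By Lemma 3.3 and induction, $Z$ is covered by $2^l$ of its subsets whose diameters sum to at most $(0.75+0.18)^l\operatorname{diam}Z$. So $Z$ and its affine images have one-dimensional Hausdorff measure zero. They are therefore totally disconnected.

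Suppose that $\tau$ is not a cluster point of $(\delta^f_k)$. By (14), there is $\varepsilon>0$ such that, for large $k$ and $k'$, the inequality $\|z^k-z^{k'}\|\le\varepsilon$ implies $m_k=m_{k'}$. It then also implies

$$\|z^{k+1}-z^{k'+1}\|\le0.97\varepsilon+O(\nu_k+\nu_{k'})\le\varepsilon.$$

Such a pair $k<k'$ exists by compactness. Hence $(m_k)$ is eventually periodic, and Lemma 3.5 applies. □

## 4 An example with a Cantor set of cluster points

We now show that the cluster set can be uncountable. Consider

$$\min\{x_3+\dots+x_n:\ x_1+2x_2=3,\ x\ge0\},\qquad \xi=1. \tag{19}$$

The primal optimal set is a segment on which $x_1+x_2$ is not constant. The optimal pair $x^*=(1,1,0,\dots,0)$, $s^*=e-x^*$ satisfies the hypothesis of Theorem 2.1. We have $x(\nu)=x^*+\nu s^*$ and $s(\nu)=s^*+\nu x^*$, so $\bar\kappa=1$. Thus every $\theta\le0.2168/\sqrt n$ is admissible.

**Theorem 4.1** *There is $n_0$ with the following property. For every $n\ge n_0$ and every irrational $\alpha\in(0,1)$, there is $\theta$ with $0.12<\theta\sqrt n<0.13$ such that the cluster points of Algorithm 1 on (19) form a Cantor set. The proportion of iterations that contain a centering step tends to $1/(2-\alpha)$.*

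We reduce the run to a one-dimensional map with two increasing, contracting branches. The coding of such maps by rotations is classical; see Keener [7] and Laurent and Nogueira [9]. We include the part of that argument which we need.

*Proof* Here $B=\{1,2\}$, $\hat p=e$, and $M$ is spanned by $(2,-1,0,\dots,0)$. Since $r_b^0=0$ and $(r_c^0)_N=0$, we have $\Lambda=0$. Thus $z^0=0$, and (14) holds for all $k$ without error terms, with $m_k\in\{0,1\}$.

The maps $F$ and $C$ act separately on $(z_1,z_2)$ and on each $z_i$ with $i\ge3$. The map $C$ sets the latter coordinates to zero. By (10), every centering step therefore ends on the line spanned by $u=(1,-1,0,\dots,0)$.

Let $0.12\le\theta\sqrt n\le0.13$, and consider the points $z=\theta^2tu$ with $t\in[0,1]$. The maps on the separate blocks are analytic in $(z,\theta)$ near zero and do not depend on $n$. All remainders below are therefore uniform in $n$ and $t$. We take $n_0$ large, so that $\theta$ is small.

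*Step 1: the return maps.* In Steps 1 and 2, vectors are restricted to the first two coordinates. There

$$K(z)=\tfrac2{25}(2z_1-z_2)(z_1+2z_2)\,u,\qquad K(e)=\tfrac6{25}u,\qquad DK(e)u=\tfrac{16}{25}u,\qquad e^TQu=-\tfrac35.$$

Recall that $\rho=1-\varphi'(1)=0.4217\ldots$. By (13), at $z=\theta^2tu$,

$$\begin{aligned}DF(z)&=\rho I+\theta\big(I-(1-\rho)Q-DK(e)\big)+O(\theta^2),\\ F(z)&=\theta e+\theta^2(Qe+\rho tu)+O(\theta^3).\end{aligned} \tag{20}$$

Put $\beta_1=1$ and $\beta_2=1+\rho$. For $j=1,2$ we have

$$F^j(z)=\beta_j\theta e+O(\theta^2),\qquad \partial_tF^j(z)=\theta^2\rho^ju+O(\theta^3).$$

Define $R_j$ by $CF^j(\theta^2tu)=\theta^2R_j(t)u$. Since $C$ agrees with $K$ up to terms of third order,

$$R_j(t)=\tfrac6{25}\beta_j^2+O(\theta),\qquad R_j'(t)=\tfrac{16}{25}\beta_j\rho^j\theta+O(\theta^2).$$

Hence

$$0<R_j'\le\tfrac12,\qquad 0<R_1(t)<R_2(t')<1\quad\text{for all }t,t'\in[0,1]. \tag{21}$$

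*Step 2: the switching rule.* Let $D_\theta(t)=\delta(F(\theta^2tu))$, computed from all $n$ coordinates. Only the first two components $W(t)$ of $w(F(\theta^2tu))$ depend on $t$. By (20) and $e^TJ=e^T$,

$$W=(1+\theta)e+\theta^2\big(Qe+K(e)+\rho tu\big)+O(\theta^3),$$

$$W'=\theta^2\rho u+O(\theta^3),\qquad e^TW'=\tfrac35(1-\rho)\theta^3+O(\theta^4).$$

It follows that

$$(4D_\theta^2)'=(e-W^{-2})^TW'=\theta^4\Big(\tfrac65(1-\rho)-\tfrac6{25}\rho+4\rho^2t\Big)+O(\theta^5)>0.$$

Thus $D_\theta$ is strictly increasing.

After $j\in\{1,2\}$ feasibility steps, each of the $n$ components of $w$ equals $1+\beta_j\theta+O(\theta^2)$. The proximity is then $\frac12\beta_j\theta\sqrt n\,(1+O(\theta))$, which exceeds $\tau$ for $j=2$. So the run consists of cycles, each made of one or two feasibility steps followed by one centering step.

If cycle $l$ starts at $\theta^2t_lu$, then $t_0=0$ and

$$t_{l+1}=\begin{cases}R_1(t_l),&D_\theta(t_l)>\tau,\\ R_2(t_l),&D_\theta(t_l)\le\tau.\end{cases} \tag{22}$$

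Moreover, $D_\theta<\tau$ on $[0,1]$ when $\theta\sqrt n=0.12$, and $D_\theta>\tau$ on $[0,1]$ when $\theta\sqrt n=0.13$.

*Step 3: the choice of $\theta$.* Let $\mathcal T\omega=\omega+\alpha \bmod 1$ on $[0,1)$. Put $j(\omega)=2$ for $\omega<1-\alpha$, and $j(\omega)=1$ otherwise. Define

$$H_\theta(\omega)=\lim_{l\to\infty}R_{j(\mathcal T^{-1}\omega)}\circ\dots\circ R_{j(\mathcal T^{-l}\omega)}(0).$$

By (21), the limit is uniform. So $H_\theta$ is continuous in $\theta$ and right-continuous in $\omega$. It is positive, and

$$H_\theta(\mathcal T\omega)=R_{j(\omega)}(H_\theta(\omega)). \tag{23}$$

In particular, $H_\theta$ maps $[0,\alpha)$ into $R_1([0,1])$ and $[\alpha,1)$ into $R_2([0,1])$.

The function $H_\theta$ is strictly increasing. Indeed, let $\omega<\omega'$. As long as two points lie on the same side of $\alpha$, the map $\mathcal T^{-1}$ preserves their difference. Since orbits are dense, there is a first $l\ge0$ with $\mathcal T^{-l}\omega<\alpha\le\mathcal T^{-l}\omega'$. Then (21) and (23) give $H_\theta(\omega)<H_\theta(\omega')$.

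By Step 2 and the intermediate value theorem, we can fix $\theta$ such that $D_\theta(H_\theta(1-\alpha))=\tau$. Write $H=H_\theta$. In (22), the branch $R_1$ is now used exactly when $t_l>H(1-\alpha)$.

*Step 4: the run follows the rotation.* Let $\omega_l=\mathcal T^l0$. We claim that

$$t_l<H(\omega_l),\qquad\text{and}\qquad H(\omega)<t_l\ \text{ for all }\omega\in[0,\omega_l). \tag{24}$$

This holds for $l=0$. Assume it for $l$. Since $\omega_l\ne1-\alpha$, (24) shows that cycle $l$ uses the branch $R_{j(\omega_l)}$. Then (23) gives $t_{l+1}<H(\omega_{l+1})$.

Now let $\omega<\omega_{l+1}$. If these points lie on the same side of $\alpha$, then $\mathcal T^{-1}\omega<\omega_l$, and (23) and (24) give $H(\omega)<t_{l+1}$. Otherwise $H(\omega)\in R_1([0,1])$ and $t_{l+1}\in R_2([0,1])$, and (21) gives the same inequality. This proves (24).

Thus cycle $l$ contains $j(\omega_l)$ iterations. By equidistribution, the mean length of a cycle is $2-\alpha$, which gives the stated proportion.

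*Step 5: the cluster set.* By (21)–(23), $|t_l-H(\omega_l)|\le2^{-l}$. The sequence $(\omega_l)$ is dense and $H$ is right-continuous. So the cluster set of $(t_l)$ is the closure $E_1$ of $H([0,1))$. Along the cycles of length two, it is the closure $E_2$ of $H([0,1-\alpha))$. Since $H$ is also strictly increasing, neither set has an isolated point.

The cluster set of $(Pz^k)$ is

$$\{\theta^2t\,Pu:t\in E_1\}\ \cup\ \{PF(\theta^2tu):t\in E_2\}.$$

Both parametrizations are injective, by (20) and $Pu\ne0$. The union is therefore nonempty, compact and without isolated points. By Lemma 3.4, the same holds for the cluster set of $(x^k,s^k)$. That set is totally disconnected by Theorem 3.13, so it is a Cantor set. □

## 5 Conclusions and remarks

For well-defined runs with $\theta\le1/(4\sqrt n)$, we have characterized when the iterates of the algorithm of [6] converge. In the limit, an iteration with a centering step and an iteration without one are both contractions. Non-convergence is caused by the test $\delta>\tau$ that selects between them. There is therefore a simple remedy. If at least one centering step is taken in every iteration, Lemma 3.4 holds with $m_k=1$, and every well-defined run in this range converges by Lemma 3.5.

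Theorem 3.7 covers the whole range of $\theta$, but the explicit conditions of Theorem 3.11 leave two transition intervals. We have not determined the exact boundaries within them, and we have not estimated $n_0$ in Theorem 4.1. The constant values $\theta\in\{0.4,0.5,0.6,0.7\}$ used in the experiments of [6] lie outside our analysis.

## References

1. Asadi, A., Gu, G., Roos, C.: Convergence of the homotopy path for a full-Newton step infeasible interior-point method. *Oper. Res. Lett.* **38**, 147–151 (2010)
2. Bonnans, J.F., Potra, F.A.: On the convergence of the iteration sequence of infeasible path following algorithms for linear complementarity problems. *Math. Oper. Res.* **22**, 378–407 (1997)
3. Bruin, H., Fokkink, R., Gu, G., Roos, C.: On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization. arXiv:1409.6108 (2014)
4. Castillo, I., Barnes, E.R.: Chaotic behavior of the affine scaling algorithm for linear programming. *SIAM J. Optim.* **11**, 781–795 (2001)
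5. Gonzaga, C.C., Tapia, R.A.: On the convergence of the Mizuno–Todd–Ye algorithm to the analytic center of the solution set. *SIAM J. Optim.* **7**, 47–65 (1997)
6. Guerdouh, S., Chikouche, W., Kheirfam, B.: A full-Newton step infeasible interior-point algorithm based on a kernel function with a new barrier term. *J. Appl. Math. Comput.* **69**, 2935–2953 (2023)
7. Keener, J.P.: Chaotic behavior in piecewise continuous difference equations. *Trans. Amer. Math. Soc.* **261**, 589–604 (1980)
8. Kheirfam, B., Haghighi, M.: A full-Newton step infeasible interior-point method for linear optimization based on a trigonometric kernel function. *Optimization* **65**, 841–857 (2016)
9. Laurent, M., Nogueira, A.: Rotation number of contracted rotations. *J. Mod. Dyn.* **12**, 175–191 (2018)
10. Liu, Z., Sun, W., Tian, F.: A full-Newton step infeasible interior-point algorithm for linear programming based on a kernel function. *Appl. Math. Optim.* **60**, 237–251 (2009)
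11. Lustig, I.J.: Feasibility issues in a primal-dual interior-point method for linear programming. *Math. Program.* **49**, 145–162 (1990)
12. Mizuno, S., Todd, M.J., Ye, Y.: On adaptive-step primal-dual interior-point algorithms for linear programming. *Math. Oper. Res.* **18**, 964–981 (1993)
13. Mizuno, S., Todd, M.J., Ye, Y.: A surface of analytic centers and primal-dual infeasible-interior-point algorithms for linear programming. *Math. Oper. Res.* **20**, 135–162 (1995)
14. Roos, C.: A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. *SIAM J. Optim.* **16**, 1110–1136 (2006)
15. Tapia, R.A., Zhang, Y., Ye, Y.: On the convergence of the iteration sequence in primal-dual interior-point methods. *Math. Program.* **68**, 141–154 (1995)
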